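# SAMPLE COMPLEXITY OF CVAR BASED POLICY LEARNING WITH LOTTERIES: ROOT-$n$ LEARNING WITHOUT ROOT-$n$ EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision-maker who protects the worst-off part of a population can gain by randomizing between treatment rules. We determine the statistical cost of doing so when risk is measured by the conditional value at risk (CVaR) of the covariate-conditional average policy effect (CAPE). Our policies are lotteries over $k$ rules from a class of growth exponent $d\ge2$, such as a class of VC dimension $d$. We assume bounded rewards, overlap, a bounded CAPE density for every lottery, and a black-box outcome model with uniform error $\delta$. With known propensity scores, the minimax regret of learning a $k$-rule lottery, in the worst case over such classes, is
$$n^{-1/2}+\delta^2+\min\Big\{k^{\frac{d-1}{4d}}n^{-1/2},\ \delta\,k^{-\frac{d+1}{2d}}\Big\}$$
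up to a factor $\log n$. This rate is not monotone in $k$. At $\delta=n^{-1/4}$ it is root-$n$ for deterministic rules and for unrestricted lotteries, and polynomially slower for intermediate $k$. We also find the minimax error of evaluating all lotteries at once. Already for linear rules in two covariates, it is polynomially larger than $n^{-1/2}$ whenever $\delta$ is. Moreover, maximizing the doubly robust objective can be polynomially suboptimal even with exact nuisance parameters. An oracle-efficient alternating algorithm avoids both obstacles and attains the optimal regret $n^{-1/2}+\delta^2$ over all lotteries. It also yields a guarantee for maximizing welfare under a CVaR constraint.

## 1 INTRODUCTION

Offline policy learning turns historical records into a rule that assigns treatments from covariates. The standard method estimates the value of every policy in a class with a doubly robust score and then maximizes the estimate (Athey & Wager, 2021; Zhou et al., 2023). When the value is the average policy effect (APE), this gives regret of order $n^{-1/2}$, even if the outcome model converges much more slowly.

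An average can hide a group that is badly served. Anonymous (n.d.) therefore maximizes a weighted sum of the APE and the CVaR of the CAPE. That work gives a root-$n$ regret bound for deterministic rules when the outcome model has uniform error $o(n^{-1/4})$.

Its theory leaves out randomization, which matters for this objective. Suppose that there are two equal groups and two rules, each giving reward one to one group and zero to the other. Both rules have CVaR zero at level $1/2$. A fair lottery between them has CVaR $1/2$ and the same APE. Randomized policies are also what Anonymous (n.d.) implements, and what its duality argument for CVaR constrained learning requires. That work leaves open both a guarantee for the constrained problem and the convergence of its alternating optimizer.

For the APE, lotteries bring no new difficulty, because the score is linear in the policy. The CVaR score contains the indicator of the estimated worst-off group, and lotteries generate far more such groups than rules do. We show that this defeats uniform evaluation by any method, and that learning remains possible.

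### 1.1 Our Contributions

The minimax statements below use Assumptions 2.1–2.4 and known propensity scores. Their lower bounds hold for explicit classes. All upper bounds allow estimated propensity scores at the cost of the usual product of nuisance errors.

**Policy CVaR Inference** Up to a factor $\log n$, the minimax error of evaluating all lotteries is
$$n^{-1/2}+\delta^2+n^{-1/2}(\sqrt n\,\delta)^{\frac{d-1}{3d+1}}$$
(Theorem 3.2). Root-$n$ uniform evaluation thus requires an outcome model of parametric accuracy. Maximizing the doubly robust objective can incur regret $n^{-(d+1)/(3d+1)}/\log n$ even with exact nuisances (Proposition 3.3).

**CVaR Based Risk Sensitive Policy Learning** We give an alternating algorithm that makes polynomially many calls to a risk-neutral optimization oracle. It attains regret of order $(1+\kappa(\Pi))n^{-1/2}+\delta^2$ over all lotteries, where $\kappa(\Pi)$ is the Hamming entropy integral (Theorem 4.1). It needs the density condition only for the policy it competes with. Corollary 4.2 treats the CVaR constrained problem.

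**The Price of Partial Randomization** We determine the minimax regret for every number of rules $k=1,2,4,\dots$, up to a factor $\log n$ (Theorem 4.3). At $\delta=n^{-1/4}$ it rises and then falls with $k$. This is a statement about all learners that return a $k$-rule lottery.

### 1.2 Related Works

**Risk and CVaR** Our one-step score comes from Kallus (2023) and Anonymous (n.d.). Burgh & Melo (2026) obtain the minimax regret for the CVaR of a known conditional welfare function over deterministic rules, and extend their upper bound to estimated components. Fan et al. (2025) and Wan et al. (2026) study the risk of the realized outcome, a different objective. Randomization as a way to equalize expected outcomes goes back to Diamond (1967). Zhai et al. (2021) use boosting to improve the CVaR of classifiers.

**Learning with nuisance parameters** Foster & Syrgkanis (2023) analyze empirical minimization of orthogonal losses, and Yu et al. (2025) analyze stochastic gradients. Both use smoothness in the nuisance. Kitagawa et al. (2025) learn fractional rules by debiased minimization of a continuously differentiable squared regret. Our separations come from the kink in CVaR. The black-box minimax formulation follows Balakrishnan et al. (2023), and the $\delta^2$ lower bound uses the hidden-sign device of Lepski et al. (1999).

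**Online learning and discrepancy** Learnability without uniform convergence is known in stochastic convex optimization (Shalev-Shwartz et al., 2010). Our algorithm builds on perturbed leaders (Kalai & Vempala, 2005) and on perturbing the points not yet visited (Cesa-Bianchi & Shamir, 2011; Rakhlin et al., 2012). The exponent $(d+1)/(2d)$ comes from discrepancy theory (Matoušek et al., 1993), where finite projective spaces are classical extremal examples. Lemma B.8 is a known ridge-function representation (Petrushev, 1998; Bach, 2017), proved here for completeness.

## 2 PRELIMINARIES

We observe $n$ i.i.d. copies of $(X,A,Y)$, with $M$ actions, potential rewards $Y(a)$ and propensity score $\pi_0(a\mid x)$. Let $\mu_a(x)=\mathbb E[Y(a)\mid X=x]$ and $\mu=(\mu_a)_a$. For convenience, $n$ is a multiple of four.

We are given estimates $\hat\mu$ and $\hat\pi_0$ fitted on separate data, and we treat them as fixed.

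**Assumption 2.1** (Regularity). *$Y=Y(A)$, and the potential rewards are independent of $A$ given $X$. All rewards and all $\hat\mu_a$ lie in $[0,1]$. Both $\pi_0$ and $\hat\pi_0$ are at least $\varepsilon>0$.*

Define
$$\xi_a=\frac{\mathbb 1\{A=a\}}{\hat\pi_0(a\mid X)}\big(Y-\hat\mu_a(X)\big),\qquad \Gamma=\hat\mu(X)+\xi .$$
Then $\mathbb E[\Gamma\mid X]=\mu(X)+B(X)$, where $B_a=(\pi_0(a\mid\cdot)/\hat\pi_0(a\mid\cdot)-1)(\mu_a-\hat\mu_a)$. Put
$$\rho=\mathbb E\|B(X)\|_\infty,\qquad e(x)=\|\hat\mu(x)-\mu(x)\|_\infty .$$
The quantity $\rho$ vanishes for known propensity scores. In general it is at most a constant times the product of the two $L_2$ nuisance errors.

**Assumption 2.2** (Outcome model). *$e(x)\le\delta\le1$ for all $x$.*

### 2.1 Policy Conditional Value at Risk

A *policy* $q$ maps covariates to probability vectors over actions, and a *rule* is a deterministic policy. The CAPE of $q$ is $\mu_q=\langle q,\mu\rangle$, and $\hat\mu_q=\langle q,\hat\mu\rangle$. For a class $\Pi$ and $k\in\{1,2,4,\dots\}$, the *lotteries with $k$ tickets* are
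$$\Pi_k=\Big\{\tfrac1k\textstyle\sum_{j=1}^k\pi_j:\ \pi_1,\dots,\pi_k\in\Pi\Big\}.$$
These classes are nested. We write $\Pi_\infty$ for the convex hull of $\Pi$.

Fix $\alpha\in(0,1)$ and $\lambda\in[0,1)$. Let $y^-=\min(y,0)$ and $\Lambda=(1-\lambda)/\alpha$. The APE, the policy CVaR and the policy value are
$$\mathcal Q(q)=\mathbb E\mu_q(X),\qquad \mathcal V(q)=\sup_\beta\Big\{\beta+\tfrac1\alpha\mathbb E(\mu_q(X)-\beta)^-\Big\},\qquad \mathcal U=\lambda\mathcal Q+(1-\lambda)\mathcal V .$$
Equivalently, $\mathcal U(q)=\max_{\beta\in[0,1]}\Psi(q,\beta)$, where $\Psi(q,\beta)=\mathbb E\psi(X;q,\beta)$ and
$$\psi(x;q,\beta)=\beta+\lambda(\mu_q(x)-\beta)+\Lambda(\mu_q(x)-\beta)^-. \tag{1}$$
The function $\Psi$ is jointly concave. The maximum over $\beta$ is attained at the $\alpha$-quantile $\beta_q$ of $\mu_q(X)$. We call $\mathcal T(q,\beta)=\{x:\mu_q(x)\le\beta\}$ a *tail set*.

**Assumption 2.3** (Density). *For every $q\in\Pi_\infty$, $\mu_q(X)$ has a density bounded by $\bar F$.*

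This is stronger than the quantile condition of Anonymous (n.d.), since it is global and covers lotteries. Theorem 4.1 does not use it.

**Assumption 2.4** (Growth). *$\Pi$ consists of rules, and it induces at most $C_\Pi m^d$ action patterns on any $m$ points, for an integer $d\ge2$.*

Assumption 2.4 holds for classes of VC or Natarajan dimension $d$. Our lower bounds use two classes with two actions. In both, $X=(Z,U,W)$ with $U,W\in[-1,1]$, and the rules depend only on $Z$.

- $\Pi^{\rm lin}$ consists of the linear rules $\mathbb 1\{\langle v,z\rangle\ge t\}$ on $\mathbb R^d$. Its growth exponent is $d$.
- $\Pi^{\rm proj}$ is defined on the disjoint union of the $d$-dimensional projective spaces over the fields with $2,4,8,\dots$ elements. Each rule treats one hyperplane of one space. Its VC dimension is $d$.

### 2.2 Minimax Criteria

Fix $\bar F\ge8$, and define
$$\mathrm{Reg}_n(k)=\inf_{\hat q\in\Pi_k}\sup\ \mathbb E\Big[\sup_{q\in\Pi_k}\mathcal U(q)-\mathcal U(\hat q)\Big],\qquad \mathrm{Eval}_n(k)=\inf_{\hat{\mathcal U}}\sup\ \mathbb E\sup_{q\in\Pi_k}|\hat{\mathcal U}(q)-\mathcal U(q)|.$$
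The outer suprema range over distributions and estimates $\hat\mu$ satisfying Assumptions 2.1–2.3, with $\hat\pi_0=\pi_0$. A procedure sees the data, $\hat\mu$, $\pi_0$ and $\delta$.

The rates are expressed through
$$\nu=\frac{d+1}{2d},\qquad H(k)=\min\Big\{k^{\frac{1-\nu}2}n^{-1/2},\ \delta k^{-\nu}\Big\},\qquad H(\infty)=0 .$$
The two terms of $H$ meet at $k_*=(n\delta^2)^{1/(1+\nu)}$, where they equal
$$H_*=n^{-1/2}(\sqrt n\,\delta)^{\frac{d-1}{3d+1}}.$$
We also set $\bar H(k)=\min\{k^{(1-\nu)/2}n^{-1/2},H_*\}$.

Unless stated otherwise, the positive constants $c,C$ depend only on $\alpha,\lambda,\varepsilon,\bar F,d,C_\Pi$.

## 3 POLICY CVAR INFERENCE

Let $\hat\psi$ be (1) with $\hat\mu$ in place of $\mu$. For a candidate tail set $S$, define the one-step estimator
$$\hat\Psi_S(q,\beta)=\mathbb P_n\Big[\hat\psi(X;q,\beta)+\big(\lambda+\Lambda\mathbb 1_S(X)\big)\langle q(X),\xi\rangle\Big]. \tag{2}$$
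The usual doubly robust estimator takes $S=\{\hat\mu_q\le\beta\}$. We instead take the tail set of a nearby lottery with fewer tickets.

**Lemma 3.1** (Sparsification). *Under Assumption 2.4, let $s_m=C_0m^{-\nu}\sqrt{\log(2m)}$ for a large enough constant $C_0$. For every $q\in\Pi_\infty$ and every power of two $m$, there is $q^{[m]}\in\Pi_m$ with $\sup_x\|q^{[m]}(x)-q(x)\|_1\le s_m$. We take $q^{[m]}=q$ if $q\in\Pi_m$. Under Assumption 2.3 as well,*
$$\sup_{\Pi_\infty}\mathcal U-\sup_{\Pi_m}\mathcal U\le Cs_m^2 .$$

> **Algorithm 1** Uniform Policy CVaR Inference
>
> 1. Let $m$ be the largest power of two that is at most $\max\{1,\min(k,k_*,\delta^{-1/\nu})\}$.
> 2. Let $S_m(q,\beta)=\{x:\hat\mu_{q^{[m]}}(x)\le\beta\}$.
>
> **Output:** $\hat{\mathcal U}(q)=\sup_{\beta\in[0,1]}\hat\Psi_{S_m(q,\beta)}(q,\beta)$.

### 3.1 Minimax Rate of Uniform Evaluation

**Theorem 3.2.** *Let $k\in\{1,2,4,\dots,\infty\}$.*

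*(i) Under Assumptions 2.1–2.4, Algorithm 1 satisfies*
$$\mathbb E\sup_{q\in\Pi_k}|\hat{\mathcal U}(q)-\mathcal U(q)|\le C\rho+C\log n\,\big(n^{-1/2}+\delta^2+\bar H(k)\big).$$

*(ii) For $\Pi^{\rm proj}$ and every $k$, and for $\Pi^{\rm lin}$ and $k=\infty$,*
$$\mathrm{Eval}_n(k)\ge c\,\big(n^{-1/2}+\delta^2+\bar H(k)\big).$$

Since $\bar H(\infty)=H_*$, root-$n$ evaluation of all lotteries over linear rules requires $\delta=O(n^{-1/2})$. A root-$n$ regret bound with a nonparametric outcome model therefore cannot come from a uniform bound on the estimation error. The next result shows that the maximizer itself can fail.

**Proposition 3.3.** *Take three actions. Let $\Pi$ consist of the linear rules on $\mathbb R^d$, $d\ge2$, that choose between two of them, together with the rule that always chooses the third. Let $\tilde q$ maximize $\hat\Psi_{\mathcal T(q,\beta_q)}(q,\beta_q)$ over $\Pi_\infty$ to within $1/n$, using the true $\mu$, $\pi_0$ and $\beta_q$. For all large $n$ there is an instance satisfying Assumptions 2.1–2.4, with $\varepsilon=1/3$ and $\bar F=8$, on which*
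$$\mathbb E\Big[\sup_{\Pi_\infty}\mathcal U-\mathcal U(\tilde q)\Big]\ge c\,n^{-\frac{d+1}{3d+1}}/\log n .$$

## 4 CVAR BASED RISK SENSITIVE POLICY LEARNING

### 4.1 Learning over All Lotteries

To improve a lottery, it is enough to know the tail set of the current iterate. The next algorithm uses this tail set to weight one fresh observation per round. A unit whose tail membership is uncertain receives half weight.

> **Algorithm 2** Alternating Lottery Learning
>
> **Input:** a band width $b\in[0,1]$. Set $T=n/2$, $L=3/(\alpha\varepsilon)$, $R_1=[n]$ and $\beta_1=0$.
>
> For $t=1,\dots,T$:
> 1. Let $q_t$ be the average of $n$ independent draws of
> $$\arg\max_{\pi\in\Pi}\ \sum_{s<t}\langle g_s,\pi(X_{i_s})\rangle+L\sum_{i\in R_t}\langle\gamma_i,\pi(X_i)\rangle,$$
> where the $\gamma_i\in\mathbb R^M$ have fresh i.i.d. standard Laplace coordinates.
> 2. Draw $i_t$ uniformly from $R_t$, and set $R_{t+1}=R_t\setminus\{i_t\}$.
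> 3. Let $\hat y_t=\hat\mu_{q_t}(X_{i_t})-\beta_t$. Set $\omega_t=1$ if $\hat y_t<-b$, $\omega_t=\frac12$ if $|\hat y_t|\le b$, and $\omega_t=0$ if $\hat y_t>b$.
> 4. Set $w_t=\lambda+\Lambda\omega_t$ and $g_t=w_t\Gamma_{i_t}$. Let $\beta_{t+1}$ be the projection of $\beta_t+\alpha(1-w_t)/\sqrt T$ onto $[0,1]$.
>
> **Output:** $\hat q=\frac1T\sum_tq_t$ and $\hat\beta=\frac1T\sum_t\beta_t$.

Step 1 is an ordinary risk-neutral policy optimization, and it is called $n^2/2$ times. We measure the complexity of $\Pi$ by
$$\mathfrak C_n=\sup_{x_1,\dots,x_n}\mathbb E\sup_{\pi\in\Pi}\sum_{i=1}^n\langle\gamma_i,\pi(x_i)\rangle,\qquad r_n=\frac{\mathfrak C_n}n+\frac1{\sqrt n}.$$
For a class of rules, $r_n\le C(1+\kappa(\Pi))/\sqrt n$ by Lemma B.1.

**Theorem 4.1.** *Let Assumption 2.1 hold. Let $\Pi$ be any class of policies, deterministic or not, on which the maxima in step 1 are attained, and let $\lambda\in[0,1]$. Fix $q^\circ\in\Pi_\infty$ and write $\beta^\circ=\beta_{q^\circ}$. With probability at least $1-\Delta$,*
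$$\mathcal U(q^\circ)-\Psi(\hat q,\hat\beta)\le C\Big(r_n+\sqrt{\tfrac{\log(2/\Delta)}n}+\rho+\mathbb E(e(X)-b)_++b\,\mathbb P\big(|\mu_{q^\circ}(X)-\beta^\circ|\le2b\big)\Big),$$
*where $C$ depends only on $\alpha$ and $\varepsilon$. The same bound holds for $\mathcal U(q^\circ)-\mathcal U(\hat q)$.*

Suppose that $\mu_{q^\circ}(X)$ has a bounded density. Under Assumption 2.2, the choice $b=\delta$ makes the last two terms $O(\delta^2)$. If only an $L_p$ bound on $e$ is available, $b=\|e\|_p^{p/(p+1)}$ makes them $O(\|e\|_p^{2p/(p+1)})$.

### 4.2 Constrained Policy Learning

**Corollary 4.2.** *Let $\Pi$ be as in Theorem 4.1, and let Assumptions 2.1–2.3 hold. Suppose that we are given a number*
$$\epsilon\ge C\big(r_n+\sqrt{\log(n/\Delta)/n}+\rho+\delta^2\big),$$
*where $C$ depends only on $\alpha,\varepsilon,\bar F$. There is a procedure using $O(n^3)$ oracle calls with the following guarantee. With probability at least $1-\Delta$, for every level $v$ that some lottery attains or exceeds, it returns $\hat q_v\in\Pi_\infty$ with*
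$$\mathcal V(\hat q_v)\ge v-3\epsilon,\qquad \mathcal Q(\hat q_v)\ge\sup\{\mathcal Q(q):q\in\Pi_\infty,\ \mathcal V(q)\ge v\}-3\epsilon .$$
*If some lottery has $\mathcal V\ge v+\zeta$ with $\zeta\ge3\epsilon$, then $\hat q_{v+3\epsilon}$ satisfies $\mathcal V\ge v$ and loses at most $3\epsilon(1+1/\zeta)$ in APE.*

### 4.3 Main Regret Analysis

When the output must have $k$ tickets, Algorithm 2 cannot be used directly. However, all nearly optimal lotteries have nearly the same tail set. For large $k$, one tail set can therefore debias all the policies that matter.

> **Algorithm 3** Learning with a Common Tail Set
>
> 1. Run Algorithm 2 with $b=\delta$ on half of the data, and set $S=\{\hat\mu_{\hat q}\le\hat\beta\}$.
> 2. On the other half, maximize $\hat\Psi_S(q,\beta)$ over $\Pi_k\times[0,1]$, and return the maximizing $q$.

**Theorem 4.3.** *Let $k\in\{1,2,4,\dots,\infty\}$.*

*(i) Under Assumptions 2.1–2.4, there is a learner with output in $\Pi_k$ whose expected regret in $\Pi_k$ is at most*
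$$C\rho+C\log n\,\big(n^{-1/2}+\delta^2+H(k)\big).$$
*For $k=\infty$ the factor $\log n$ is absent.*

*(ii) For $\Pi^{\rm proj}$ and all $n$, $k$ and $\delta$,*
$$\mathrm{Reg}_n(k)\ge c\,\big(n^{-1/2}+\delta^2+H(k)\big).$$

The term $H(k)$ arises from ties. In the hard instance, many $k$-ticket lotteries look equally good under $\hat\mu$, and their CAPEs differ by about $k^{-\nu}$. The error in $\hat\mu$ near the quantile decides between them. Up to $k_*$ tickets, the number of such decisions drives the regret up. Beyond $k_*$, the lotteries become so similar that the decisions matter less.

**Table 1:** Minimax rates for $\Pi^{\rm proj}$ with $d=2$ and $\delta=n^{-1/4}$, up to a factor $\log n$.

| Tickets | Regret | Uniform evaluation error |
|---|---|---|
| $k=1$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $k\asymp n^{2/7}$ | $n^{-13/28}$ | $n^{-13/28}$ |
| $n^{1/3}\le k\le\infty$ | $n^{-1/2}$ | $n^{-13/28}$ |

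## REFERENCES

Anonymous. Sample complexity of CVaR based risk sensitive policy learning. Manuscript under review, n.d.

S. Athey and S. Wager. Policy learning with observational data. *Econometrica*, 2021.

F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

S. Balakrishnan, E. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. Preprint, 2023.

J. Burgh and E. Melo. Risk-averse welfare maximization via marginal treatment effects. arXiv:2609.30617, 2026.

N. Cesa-Bianchi and O. Shamir. Efficient online learning via randomized rounding. *NeurIPS*, 2011.

P. Diamond. Cardinal welfare, individualistic ethics, and interpersonal comparison of utility: Comment. *Journal of Political Economy*, 1967.

Y. Fan, Y. Qi, and G. Xu. Policy learning with α-expected welfare. arXiv:2505.00256, 2025.

D. Foster and V. Syrgkanis. Orthogonal statistical learning. *Annals of Statistics*, 2023.

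A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.

N. Kallus. Treatment effect risk: Bounds and inference. *Management Science*, 2023.

T. Kitagawa, S. Lee, and C. Qiu. Leave no one undermined: Policy targeting with regret aversion. arXiv:2506.16430, 2025.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *PTRF*, 1999.

J. Matoušek, E. Welzl, and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 1993.

A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

P. Petrushev. Approximation by ridge functions and neural networks. *SIAM J. Math. Anal.*, 1998.

A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. *NeurIPS*, 2012.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.

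Y. Wan, Y. Li, and X. Wu. Pessimistic offline policy learning under general risk functionals: A distributional approach. arXiv:2605.15620, 2026.

F. Yu, R. Mehta, A. Luedtke, and Z. Harchaoui. Stochastic gradients under nuisances. *NeurIPS*, 2025.

R. Zhai, C. Dan, A. Suggala, J. Z. Kolter, and P. Ravikumar. Boosted CVaR classification. *NeurIPS*, 2021.

Z. Zhou, S. Athey, and S. Wager. Offline multi-action policy learning: Generalization and optimization. *Operations Research*, 2023.

## A NOTATION

We write $\mathbb P_m$ for an empirical average over $m$ observations, and $\mathbb P$ for probability or expectation under the data distribution. We put $y_+=\max(y,0)$, and $\mathrm{clip}_h$ is the projection onto $[-h,h]$. Suprema and maximizers are assumed measurable.

The Hamming entropy integral is $\kappa(\Pi)=\int_0^1\sqrt{\log N_H(t^2)}\,dt$. Here $N_H(t)$ is the largest $t$-covering number of $\Pi$ in normalized Hamming distance over finite lists of points, with repetitions allowed.

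Overlap implies $M\le1/\varepsilon$, $\|\xi\|_1\le1/\varepsilon$ and $\|\Gamma\|_1\le2/\varepsilon$. We use repeatedly that
$$\big|(y+\zeta)^--y^--\zeta\,\mathbb 1\{y\le0\}\big|\le|\zeta|\,\mathbb 1\{|y|\le|\zeta|\}. \tag{3}$$

## B DEFERRED PROOFS OF THE MAIN RESULTS

The lemmas stated in this appendix are proved in Appendix C.

**Lemma B.1.** *(a) For a class of rules, $r_n\le C(1+\kappa(\Pi))/\sqrt n$. Under Assumption 2.4, $\kappa(\Pi)\le C$.*

*(b) Let $v$ be a fixed $\mathbb R^M$-valued function of one observation, bounded by $1/(\alpha\varepsilon)$. Let $h$ be $(1/\alpha)$-Lipschitz with $h(0)=0$. For $n/2\le m\le n$,*
$$\mathbb E\sup_{q\in\Pi_\infty,\,\beta\in[0,1]}\big|(\mathbb P_m-\mathbb P)\,h(\langle q(X),v\rangle-\beta)\big|\le Cr_n,$$
*where $C$ depends only on $\alpha,\varepsilon$. The same bound therefore holds for the uniform deviations of $\psi$, of $\hat\psi$, and of $\hat\Psi_S$ with $S$ fixed.*

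**Lemma B.2.** *Under Assumptions 2.1–2.3, for every fixed $S$, $q\in\Pi_\infty$ and $\beta\in[0,1]$,*
$$|\mathbb E\hat\Psi_S(q,\beta)-\Psi(q,\beta)|\le\Lambda\delta\,\mathbb P\big(S\triangle\mathcal T(q,\beta)\big)+2\Lambda\bar F\delta^2+\rho/\alpha .$$

### B.1 Proof of Theorem 3.2(i)

**Lemma B.3.** *Under Assumptions 2.1–2.4, let $m$ be a power of two with $m^{1+\nu}\le n$ and $\delta\le m^{-\nu}$. Then*
$$\mathbb E\sup_{q\in\Pi_\infty,\,\beta,\,\pi\in\Pi}\big|(\mathbb P_n-\mathbb P)\,\mathbb 1_{S_m(q,\beta)}\langle\pi,\xi\rangle\big|\le C\,m^{\frac{1-\nu}2}n^{-1/2}\log n .$$

The $m$ of Algorithm 1 satisfies both conditions. For a given $S$, the correction term in (2) is linear in $q$. Lemmas B.1 and B.3 therefore bound the expected uniform stochastic error by $Cm^{(1-\nu)/2}n^{-1/2}\log n$. Either $m=1$ or $m\le\min(k,k_*)$, so this is at most $C\log n\,(n^{-1/2}+\bar H(k))$.

For $q\in\Pi_k$ we have $|\hat\mu_{q^{[m]}}-\mu_q|\le\delta+s_m\mathbb 1\{m<k\}$. By Assumption 2.3 and Lemma B.2, the bias is at most
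$$C\big(\rho+\delta^2+\delta s_m\mathbb 1\{m<k\}\big).$$
If $m<k$, there are two cases. Either $2m>\delta^{-1/\nu}$, and then $\delta(2m)^{-\nu}\le\delta^2$. Or $k\ge2m>k_*$, and then $\delta(2m)^{-\nu}\le H_*=\bar H(k)$. In both cases $\delta s_m\le C\log n\,(\delta^2+\bar H(k))$. Taking the supremum over $\beta$ completes the proof. □

### B.2 Proof of Theorem 4.1

Write $x_t=X_{i_t}$. Let $\bar q_t$ be the mean of the maximizer in step 1 over the perturbation, given the past.

**Lemma B.4.** *On every run, $\sum_{t\le T}\langle g_t,q^\circ(x_t)-\bar q_t(x_t)\rangle\le L\,\mathfrak C_n$.*

**Step 1: an approximate supergradient.** At $x=x_t$, let $y_t=\mu_{q_t}(x)-\beta_t$ and $y^\circ=\mu_{q^\circ}(x)-\beta^\circ$. Define
$$\mathrm{err}(x)=(e(x)-b)_++b\,\mathbb 1\{|\mu_{q^\circ}(x)-\beta^\circ|\le2b\}.$$
The function $J(y)=\omega_ty-y^-$ is nonnegative. We claim that $J(y_t)-J(y^\circ)\le\mathrm{err}(x)$.

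- If $\omega_t=1$, then $\hat y_t<-b$, so $J(y_t)=(y_t)_+\le(e(x)-b)_+$. The case $\omega_t=0$ is symmetric.
- If $\omega_t=\frac12$, then $J(y)=|y|/2$ and $|y_t|\le2b+(e(x)-b)_+$. Also $b-|y^\circ|/2\le b\,\mathbb 1\{|y^\circ|\le2b\}$.

The claim says that $(y^\circ)^--y_t^-\le\omega_t(y^\circ-y_t)+\mathrm{err}(x)$. By (1),
$$\psi(x_t;q^\circ,\beta^\circ)-\psi(x_t;q_t,\beta_t)\le w_t\langle q^\circ(x_t)-q_t(x_t),\mu(x_t)\rangle+(1-w_t)(\beta^\circ-\beta_t)+\Lambda\,\mathrm{err}(x_t). \tag{4}$$

**Step 2: summing the right side.** Put $\varrho=\sqrt{\log(2/\Delta)/n}$. Each of the five concentration bounds below holds with probability at least $1-\Delta/5$.

Since $|1-w_t|\le1/\alpha$, the standard bound for projected gradient ascent gives
$$\sum_t(1-w_t)(\beta^\circ-\beta_t)\le\sqrt T/\alpha .$$

The first term on the right of (4) is at most
$$\langle g_t,q^\circ(x_t)-\bar q_t(x_t)\rangle+\tfrac2{\alpha\varepsilon}\|\bar q_t(x_t)-q_t(x_t)\|_2+d_t+\tfrac2\alpha\|B(x_t)\|_\infty,$$
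where $d_t=w_t\langle q^\circ(x_t)-q_t(x_t),\ \mu(x_t)+B(x_t)-\Gamma_{i_t}\rangle$.

Lemma B.4 bounds the sum of the first summands. The norms in the second summands are bounded and have conditional mean at most $n^{-1/2}$, so their average is at most $C\varrho$ by Azuma's inequality. The $d_t$ are bounded martingale differences, because $q_t$ and $w_t$ are determined before the action and reward of unit $i_t$ are used. Their average is also at most $C\varrho$.

**Step 3: passing to the population.** The indices are drawn independently of the data, so $x_1,\dots,x_T$ are i.i.d. By Hoeffding's inequality, the average over $t$ of
$$\psi(x_t;q^\circ,\beta^\circ)-\Lambda\,\mathrm{err}(x_t)-\tfrac2\alpha\|B(x_t)\|_\infty$$
is at least $\mathcal U(q^\circ)-\Lambda\mathbb E\,\mathrm{err}(X)-2\rho/\alpha-C\varrho$.

Given all covariates, the past and $q_t$, the index $i_t$ is uniform on $R_t$. Write $\mathbb P_{R_t}$ for the average over $R_t$. Azuma's inequality gives
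$$\frac1T\sum_t\psi(x_t;q_t,\beta_t)\le\frac1T\sum_t\Psi(q_t,\beta_t)+\frac1T\sum_t\sup_{q,\beta}(\mathbb P_{R_t}-\mathbb P)\psi+C\varrho .$$
Condition on the order of the indices. Each $R_t$ then indexes at least $n/2$ i.i.d. observations. The middle term has mean at most $Cr_n$ by Lemma B.1. It changes by at most $C/n$ when one covariate changes, so McDiarmid's inequality bounds it by $C(r_n+\varrho)$.

Finally, concavity gives $\frac1T\sum_t\Psi(q_t,\beta_t)\le\Psi(\hat q,\hat\beta)\le\mathcal U(\hat q)$. Combining these bounds with (4) proves the theorem. □

Define the gap $G(q,\beta)=\sup_{\Pi_\infty}\mathcal U-\Psi(q,\beta)\ge0$. Take $b=\delta$, let $\mathcal U(q^\circ)$ approach the supremum, and integrate the tail bound. Under Assumptions 2.1–2.3 this gives
$$\mathbb E\,G(\hat q,\hat\beta)\le C(r_n+\rho+\delta^2). \tag{5}$$

### B.3 Proof of Corollary 4.2

On the first half of the data, run Algorithm 2 with $b=\delta$ and $\lambda=j/n$ for $j=0,\dots,n$. Call the outputs $(q_j,\beta_j)$. Put
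$$Q_j=\mathcal Q(q_j),\qquad V_j=\beta_j+\tfrac1\alpha\mathbb E(\mu_{q_j}-\beta_j)^-\le\mathcal V(q_j).$$
On the second half, estimate these by (2) with $\lambda=1$ and $\lambda=0$, using $S=\{\hat\mu_{q_j}\le\beta_j\}$.

Apply Theorem 4.1 to a near-maximizer for each $j$, and apply Lemma B.2 and Hoeffding's inequality to the estimates. By a union bound, with probability at least $1-\Delta$, all estimates $\hat Q_j,\hat V_j$ are within $\epsilon$ of their targets and
$$\max_j\big\{\lambda(Q_j-\mathcal Q(q))+(1-\lambda)(V_j-\mathcal V(q))\big\}\ge-\epsilon\quad\text{for all }\lambda\in[0,1],\ q\in\Pi_\infty .$$
Rounding $\lambda$ to the grid costs only $O(1/n)$.

By the minimax theorem, for each $q$ there is a probability vector $p$ with $\sum_jp_jQ_j\ge\mathcal Q(q)-\epsilon$ and $\sum_jp_jV_j\ge\mathcal V(q)-\epsilon$. Let $\hat p$ maximize $\sum_jp_j\hat Q_j$ subject to $\sum_jp_j\hat V_j\ge v-2\epsilon$. If $\mathcal V(q)\ge v$, this linear program is feasible and has value at least $\mathcal Q(q)-2\epsilon$.

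Return $\hat q_v=\sum_j\hat p_jq_j$. Linearity of $\mathcal Q$ and concavity of $\mathcal V$ give the two bounds.

For the last claim, mix any feasible lottery with weight $3\epsilon/\zeta$ on the strictly feasible one. The mixture has CVaR at least $v+3\epsilon$ and loses at most $3\epsilon/\zeta$ in APE. □

### B.4 Proof of Theorem 4.3(i)

For $k=\infty$, use (5) and Lemma B.1(a). For $k\le k_*$ we have $\bar H(k)=H(k)$, so we maximize the output of Algorithm 1 to within $1/n$ and use Theorem 3.2(i). For finite $k>k_*$ we use Algorithm 3.

**Lemma B.5.** *Under Assumption 2.3, any two pairs in $\Pi_\infty\times[0,1]$ satisfy*
$$\mathbb P\big(\mathcal T(q,\beta)\triangle\mathcal T(q',\beta')\big)\le\sqrt{8\bar F\,\big(G(q,\beta)+G(q',\beta')\big)/\Lambda}\,.$$

Let $G_1=G(\hat q,\hat\beta)$ be the first-stage gap. Since $\mathbb P(S\triangle\mathcal T(\hat q,\hat\beta))\le2\bar F\delta$, Lemma B.5 gives
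$$\mathbb P(S\triangle\mathcal T(q,\beta))\le C\big(\delta+\sqrt{G_1}+\sqrt{G(q,\beta)}\big).$$
Apply Lemmas B.1 and B.2 conditionally on the first half of the data. Using $\delta\sqrt{G_1}\le\delta^2+G_1$ and (5), we obtain, simultaneously for all $(q,\beta)$,
$$|\hat\Psi_S(q,\beta)-\Psi(q,\beta)|\le\mathcal E+C\delta\sqrt{G(q,\beta)},\qquad \mathbb E\,\mathcal E\le C(n^{-1/2}+\rho+\delta^2).$$

Let $G^*$ be the infimum of $G$ over $\Pi_k\times[0,1]$, and let $G^*+R$ be the gap of the second-stage maximizer. The regret is at most $R$, and
$$R\le2\mathcal E+C\delta\sqrt{G^*}+C\delta\sqrt{G^*+R}.$$
Hence $R\le C(\mathcal E+\delta^2+\delta\sqrt{G^*})$. Lemma 3.1 gives $\sqrt{G^*}\le Cs_k$. If $k\le n$, then $\delta s_k\le CH(k)\log n$. If $k>n$, then $s_k\le Cn^{-1/2}$, because $\nu>1/2$. □

### B.5 Proofs of Theorems 4.3(ii) and 3.2(ii)

Call the actions $0$ and $1$, and identify a policy with its probability of action $1$. In all instances, $\pi_0\equiv1/2$, the covariates $Z,U,W$ are independent, and $U$ is uniform on $[-\alpha,1-\alpha]$. Rewards are Bernoulli with means
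$$\mu_a=\tfrac12+\tfrac14\big(U+f_a(X)\big).$$
Let $\alpha_0=\min(\alpha,1-\alpha)$. We always have $|f_a|\le\alpha_0/4$, so $\mu_a\in[1/5,4/5]$.

Put $f_q=qf_1+(1-q)f_0$. Given $(Z,W)$, the function $f_q$ will take at most two values. Hence $\mu_q(X)$ has density at most $8$, and Assumption 2.3 holds. With $\mathcal W(R)=\lambda\mathbb ER+(1-\lambda)\mathrm{CVaR}_\alpha(R)$, we have $\mathcal U(q)=\frac12+\frac14\mathcal W(U+f_q)$.

**Lemma B.6.** *Let $(D,\sigma)$ be independent of $U$, with $\mathbb ED=0$, $|D|\le\alpha_0/8$ and $|\sigma|\le1$. Let $0\le\eta\le\alpha_0/8$ and $0<h\le\alpha_0$. Then*
$$\mathcal W\big(U+D-\eta\sigma\mathbb 1\{|U|\le h\}\big)=K_0+\Lambda\Big(\eta\,\mathbb E[\sigma\,\mathrm{clip}_h(D)]-\tfrac12\mathbb ED^2\Big)+\mathrm{rem},$$
*where $|\mathrm{rem}|\le3\Lambda\eta^2$ and $K_0$ depends only on $\alpha$, $\lambda$ and $\eta h\,\mathbb E\sigma$.*

**The term $n^{-1/2}$.** Let $Z$ be constant at a point where two rules disagree. A policy is then a number $q\in[0,1]$, and both endpoints are available. Put $\theta=\alpha_0/8$. Take $W\in\{\pm1\}$, $f_0=0$, $f_1=\theta W\mathbb 1\{U\le-\alpha/2\}$ and $\hat\mu=\mu$.

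Under every policy, the lower $\alpha$-tail is $\{U\le0\}$. Therefore
$$\mathcal U(q)=\text{const}+\tfrac18(\lambda+\Lambda)\alpha\theta\,q\,\mathbb EW .$$
The two instances $\mathbb EW=\pm1/(4\sqrt n)$ have sample Kullback–Leibler divergence below $1/2$. The two-point method gives regret at least $cn^{-1/2}$.

**The term $\delta^2$.** Keep $Z$ constant, and let $W$ be uniform on $[-1,1]$. Draw independent fair signs $\sigma_1,\dots,\sigma_{2n^2}$. In world $a\in\{0,1\}$, set
$$f_a=\theta\delta\,\mathrm{sgn}(W)\,\sigma_{\lceil2n^2|W|\rceil},\qquad f_{1-a}=0 .$$
Both coordinates of $\hat\mu$ equal $\frac12+U/4$. By Lemma B.6 with $\eta=0$, the regret is $\Lambda\theta^2\delta^2q^2/8$ in world $1$ and $\Lambda\theta^2\delta^2(1-q)^2/8$ in world $0$.

With probability at least $3/4$, the sample uses $n$ distinct signs. On that event, the two data distributions coincide after averaging over the signs. Since $q^2+(1-q)^2\ge1/2$, the regret is at least $c\delta^2$ in some instance.

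**The term $H(k)$.** We use the following lemma.

**Lemma B.7.** *Let $Z$ be uniform on a set $\mathcal Z$ of $N$ points, and let $\mathcal P$ be a family of maps $\mathcal Z\to[0,1]$ with a common mean $p$. Let $a\in(0,1]$ and $K\ge1$. Suppose that for each $\sigma\in\{\pm1\}^{\mathcal Z}$ there is $q_\sigma\in\mathcal P$ whose variance is the smallest in $\mathcal P$ and is at most $Ka^2$. Suppose also that, for uniformly random $\sigma$,*
$$\mathbb E_\sigma\mathbb E_Z\big[\sigma(Z)(q_\sigma(Z)-p)\big]\ge a .$$
*Then there is a family of instances with $\mu_1\ge\mu_0$ on which every learner with output in $\mathcal P$ has worst-case regret in $\mathcal P$ at least*
$$c\,a\min\big\{\delta,\ a,\ \sqrt{N/(na)}\big\},$$
*where $c$ depends only on $\alpha,\lambda,K$.*

When $N\asymp k$ and $a\asymp k^{-\nu}$, this bound is of order $\min\{H(k),k^{-2\nu}\}$. If $H(k)>k^{-2\nu}$, then $k^{-\nu}<\delta$, and so $H(k)\le\delta^2$. Together with the two bounds above, the lemma then yields $c(n^{-1/2}+\delta^2+H(k))$.

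For finite $k$, let $\ell$ be the smallest power of two with $\ell^d\ge2k$. Let $\mathcal Z$ be the projective space over the field with $\ell$ elements. It has $N=1+\ell+\dots+\ell^d$ points and $N$ hyperplanes, and $2k\le N\le2^{d+2}k$. All hyperplanes have the same size, and every point lies on the same number of them. For any two distinct hyperplanes, each has exactly $\ell^{d-1}$ points outside the other.

Let $\mathcal P$ be the $k$-ticket lotteries over these hyperplanes, and put $v=\ell^{d-1}/N\asymp k^{-1/d}$. A lottery with weight vector $\vartheta$ has variance $v(\|\vartheta\|_2^2-1/N)$. In $\mathcal P$ this is minimized by every lottery with $k$ distinct tickets.

Fix $k$ disjoint pairs of hyperplanes. Let $q_\sigma$ select from each pair the hyperplane $E$ with the larger value of $\mathbb E_Z[\sigma\mathbb 1_E]$. The difference between the two values is $1/N$ times a sum of $2\ell^{d-1}$ independent signs. Khintchine's inequality, with constant $1/\sqrt2$, gives
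$$\mathbb E_\sigma\mathbb E_Z[\sigma(q_\sigma-p)]\ge\tfrac12\sqrt{v/N}=:a\asymp k^{-\nu}.$$
The variance of $q_\sigma$ is at most $v/k\le2^{d+4}a^2$, so Lemma B.7 applies.

A rule from another projective space treats nobody in $\mathcal Z$. Since $\mu_1\ge\mu_0$, replacing such a ticket by a hyperplane of $\mathcal Z$ cannot lower the value. We may therefore assume that the learner's output lies in $\mathcal P$. This proves Theorem 4.3(ii).

**Uniform evaluation.** An estimator with uniform error $\epsilon$ on $\Pi_k$ yields a learner with regret at most $2\epsilon$ in any subclass, up to an arbitrarily small optimization error. For $\Pi^{\rm proj}$, apply Theorem 4.3(ii) to $\Pi_j$, where $j$ is the largest power of two not exceeding $\max\{1,\min(k,k_*)\}$. If $k_*\ge1$, then $H(j)\ge c\bar H(k)$. Otherwise $\bar H(k)\le n^{-1/2}$.

For linear rules we need one more lemma.

**Lemma B.8.** *Let $\mathcal Z$ be the centers of the $N=j^d$ equal subcubes of $[0,1]^d$. There is $c_d\in(0,1/2]$ such that, with $a_N=c_dN^{-\nu}$, every function $\frac12+a_N\tau$ with $\tau\in\{\pm1\}^{\mathcal Z}$ is the restriction to $\mathcal Z$ of a lottery in $\Pi^{\rm lin}_\infty$.*

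Take $j$ even with $N\asymp\max(1,k_*)$, and pair up the points. Let $\mathcal P$ consist of the functions $\frac12+a_N\tau$ for which $\tau$ takes opposite signs on each pair. All of them have mean $1/2$ and variance $a_N^2$. Let $q_\sigma$ be the one whose $\tau$ agrees with $\sigma$ on the first point of each pair.

Lemma B.7 applies with $a=a_N/2$ and $K=4$. With the bounds $cn^{-1/2}$ and $c\delta^2$, which also hold for $\Pi^{\rm lin}$, this gives $\mathrm{Eval}_n(\infty)\ge c(n^{-1/2}+\delta^2+H_*)$. □

### B.6 Proof of Proposition 3.3

Put $a=n^{-\nu/(1+\nu)}=n^{-(d+1)/(3d+1)}$, and note that $a\sqrt n\to\infty$. The linear rules choose between actions $1$ and $2$. The constant rule $\pi^{\rm s}$ chooses action $0$.

**The instance.** Use the construction of B.5 with $\pi_0\equiv1/3$. Let $Z$ be uniform on the grid of Lemma B.8 with $N\asymp n^{1/(1+\nu)}$, and let $W$ be a fair sign. With $\theta=\alpha_0/8$, take
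$$f_1=\theta W,\qquad f_2=-\theta W,\qquad f_0=\eta,$$
where $\eta\asymp a$ is chosen below. Rewards for actions $1$ and $2$ are Bernoulli, and $Y(0)=\mu_0(X)$. Hence $\xi_0=0$.

For a lottery $q$, let $t(q)$ be its weight on the linear rules, and let $q_1,q_2$ be its probabilities of actions $1,2$. Lemma B.6 with no perturbation gives
$$\mathcal U(q)=\mathcal U(\pi^{\rm s})-\tfrac14\eta\,t(q)-\tfrac18\Lambda\theta^2\,\mathbb E(q_1-q_2)^2. \tag{6}$$
So $\pi^{\rm s}$ is optimal, and the regret of $q$ is at least $\eta\,t(q)/4$.

The empirical objective is $\mathbb P_n\psi(X;q,\beta_q)+\mathcal N(q)$, where
$$\mathcal N(q)=\mathbb P_n\big[(\lambda+\Lambda\mathbb 1_{\mathcal T(q,\beta_q)})\langle q,\xi\rangle\big].$$
By Lemma B.1, the first term is uniformly within $\mathcal E_1$ of $\mathcal U(q)$, where $\mathbb E\mathcal E_1\le Cn^{-1/2}$.

**Upper bound on the noise.** Since $\xi_0=0$, we have $\mathcal N(q)\le t(q)\mathcal E_2$, where
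$$\mathcal E_2=\sup_{q,\beta,\pi}\big|\mathbb P_n[(\lambda+\Lambda\mathbb 1_{\mathcal T(q,\beta)})\langle\pi,\xi\rangle]\big| .$$
Let $m$ be the largest power of two with $m^{1+\nu}\le n$. If $\mathcal T$ is replaced by $S_m$, Lemmas B.1 and B.3 bound the expectation by $Ca\log n$.

The sets $\mathcal T(q,\beta)$ and $S_m(q,\beta)$ differ only inside $\{|\mu_{q^{[m]}}-\beta|\le s_m\}$. These bands have probability at most $Cs_m$, and they have at most $e^{Cm\log n}$ traces on $n$ points. By Proposition D.3, their largest empirical mass has mean at most $Ca\log n$.

Thus $\mathbb E\mathcal E_2\le Ca\log n$. The Efron–Stein inequality gives $\mathrm{Var}(\mathcal E_2)\le C/n$.

**Lower bound on the noise.** By Lemma B.8, for each sign pattern $\tau$ there is a lottery $q^\tau$ with $t(q^\tau)=1$ and $q^\tau_1-q^\tau_2=2a_N\tau$ on the grid. Put $h=2\theta a_N\asymp a$. The tail set of $q^\tau$ at its $\alpha$-quantile is $\{U\le-hW\tau(Z)\}$.

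Consequently $\mathcal N(q^\tau)=\sum_z\mathcal N_z(\tau(z))$, where each $\mathcal N_z(\pm1)$ has mean zero. It follows that
$$\mathbb E\max_\tau\mathcal N(q^\tau)=\tfrac12\sum_z\mathbb E|\mathcal N_z(1)-\mathcal N_z(-1)| .$$
The variable $\Sigma_z=n(\mathcal N_z(1)-\mathcal N_z(-1))$ is a sum of $n$ bounded, centered i.i.d. terms supported on $\{Z=z\}$. On $\{|U|<h\}$ exactly one of the two tail indicators equals one, so for large $n$ each term has conditional variance at least $c$ there. Elsewhere it is at most $Ca_N$ in absolute value.

Since $nh/N\asymp1$, we get $\mathbb E\Sigma_z^2\asymp1$ and $\mathbb E\Sigma_z^4\le C$. Hölder's inequality gives $\mathbb E|\Sigma_z|\ge c$. Therefore $\mathbb E\max_\tau\mathcal N(q^\tau)\ge c_1a$, where $c_1>0$ does not depend on $\eta$.

**Conclusion.** Set $\eta=c_1a$. By (6), for large $n$ the expected supremum of the empirical objective is at least $\mathcal U(\pi^{\rm s})+c_1a/2$. At $\tilde q$ the objective is at most $\mathcal U(\pi^{\rm s})+\mathcal E_1+t(\tilde q)\mathcal E_2$. Hence
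$$c_1a/2\le Cn^{-1/2}+\mathbb E\,t(\tilde q)\cdot Ca\log n .$$
Thus $\mathbb E\,t(\tilde q)\ge c/\log n$, and (6) completes the proof. □

## C PROOF OF TECHNICAL LEMMAS

**Proof of Lemma 3.1.** Consider a lottery with $2j$ tickets $\pi_1,\dots,\pi_{2j}$. On $[2j]$, form the sets $\{i:\pi_i(x)=a\}$ for all $x,a$, together with $[2j]$ itself. By Assumption 2.4, any $l$ of these sets split $[2j]$ into at most $C_\Pi l^d$ classes.

Proposition D.1 gives a coloring with discrepancy at most $Cj^{1-\nu}\sqrt{\log(2j)}$. Recoloring a few points makes the two color classes equal in size and at most doubles this bound. Choose one class by a fair coin. The resulting $j$-ticket lottery is unbiased for the original one, and uniformly within $Cj^{-\nu}\sqrt{\log(2j)}$ of it.

Iterating, for every $q\in\bigcup_i\Pi_{2^i}$ we obtain a random $q'\in\Pi_m$ with mean $q$, always within $s_m/2$ of $q$. This union is uniformly dense in $\Pi_\infty$, which proves the first claim.

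For the second claim, apply (3) with $y=\mu_q-\beta_q$ and $\zeta=\mu_{q'}-\mu_q$. The linear terms vanish on average over $q'$. So the mean of $\Psi(q',\beta_q)$ is at least $\mathcal U(q)-2\Lambda\bar Fs_m^2$. The claim follows by density and the uniform continuity of $\mathcal U$. □

**Proof of Lemma B.1.** (a) A standard Laplace variable has the law of $\sqrt{2E}$ times an independent standard Gaussian, with $E$ standard exponential. Condition on the exponentials $E_{ia}$, and put $n_i=\lceil\max_aE_{ia}\rceil$.

The process defining $\mathfrak C_n$ is then Gaussian. Its increment variance is at most $4\sum_in_i$ times the Hamming distance on the list that repeats each $x_i$ exactly $n_i$ times. Dudley's inequality bounds the expected supremum by $C\kappa(\Pi)(\sum_in_i)^{1/2}$, and $\mathbb En_i\le2+\log M$.

Now let Assumption 2.4 hold, and suppose that $N\ge2$ rules are pairwise more than $t$ apart. Then $l=\lceil2t^{-1}\log N\rceil$ random points of the list separate them all with positive probability. So $N\le C_\Pi l^d$, which gives $\log N_H(t)\le C\log(2/t)$.

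(b) Symmetrization and scalar contraction reduce the claim to bounding
$$\frac1m\,\mathbb E\sup_{q,\beta}\Big|\sum_i\epsilon_i\big(\langle q(X_i),v_i\rangle-\beta\big)\Big|,$$
where the $\epsilon_i$ are Rademacher signs. The variable $\beta$ contributes at most $m^{-1/2}$. By linearity, $q$ may be restricted to $\Pi$. Removing the absolute value costs a factor two and a term $Cm^{-1/2}$.

Proposition D.2 bounds what remains by $Cm^{-1}\mathbb E\sup_\pi\sum_{i,a}\epsilon_{ia}\pi_a(X_i)$. By Jensen's inequality this is at most $C\mathfrak C_m/m\le C\mathfrak C_n/m$. □

**Proof of Lemma B.2.** Let $y=\mu_q-\beta$ and $\hat y=\hat\mu_q-\beta$. Since $\mathbb E[\xi\mid X]=\mu-\hat\mu+B$, the bias equals
$$\Lambda\,\mathbb E\big[\hat y^--y^--\mathbb 1_S(\hat y-y)\big]+\mathbb E\big[(\lambda+\Lambda\mathbb 1_S)\langle q,B\rangle\big].$$
Replacing $\mathbb 1_S$ by $\mathbb 1\{y\le0\}$ in the first term changes it by at most $\Lambda\delta\,\mathbb P(S\triangle\mathcal T)$. By (3), the remainder of that term is at most $\Lambda\delta\,\mathbb P(|y|\le\delta)\le2\Lambda\bar F\delta^2$ in absolute value. The second term is at most $\rho/\alpha$ in absolute value. □

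**Proof of Lemma B.3.** Put $S_{1/2}=\emptyset$, and telescope $\mathbb 1_{S_m}$ over $j=1,2,4,\dots,m$.

The set $S_j(q,\beta)$ differs from $\mathcal T(q,\beta)$ only where $|\mu_q-\beta|\le s_j+\delta$. Hence the functions $(\mathbb 1_{S_j}-\mathbb 1_{S_{j/2}})\langle\pi,\xi\rangle$ have second moment at most $Cj^{-\nu}\sqrt{\log n}$. They are bounded by $1/\varepsilon$.

On $n$ points, the sets $S_j$ have at most $(C_\Pi n^d)^j(n+1)$ traces. So these functions have at most $e^{Cj\log n}$ restrictions. By Proposition D.3, level $j$ contributes at most
$$C\log n\,\Big(\sqrt{j^{1-\nu}/n}+j/n\Big).$$
The sum is geometric because $\nu<1$. Finally, $m^{1+\nu}\le n$ gives $m/n\le\sqrt{m^{1-\nu}/n}$. □

**Proof of Lemma B.4.** Let $\Phi_t$ be the expected maximum in step 1, over the perturbation, for $t=1,\dots,T+1$. Then $\Phi_1\le L\mathfrak C_n$. By Jensen's inequality, $\Phi_{T+1}\ge\sum_t\langle g_t,q^\circ(x_t)\rangle$. It therefore suffices to show that
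$$\Phi_{t+1}\le\Phi_t+\langle g_t,\bar q_t(x_t)\rangle .$$

Fix $i=i_t$ and $g=g_t$. Let $\phi(v)$ be the expected maximum when the perturbation $L\gamma_i$ is replaced by the fixed vector $v$. Then $\phi$ is convex, $\Phi_t=\mathbb E\phi(L\gamma_i)$, and $\Phi_{t+1}=\phi(g)$. Using the maximizer for $L\gamma_i$ as a candidate for $L\gamma_i-g$ gives
$$\mathbb E\phi(L\gamma_i-g)\ge\Phi_t-\langle g,\bar q_t(x_t)\rangle .$$

Let $p$ be the density of $L\gamma_i$. Since $\|g\|_1\le2/(\alpha\varepsilon)=2L/3$, we have $p(v+g)\le e^{2/3}p(v)\le2p(v)$. Thus $2p(v)-p(v+g)$ is a probability density, and its mean is $g$. By Jensen's inequality,
$$\phi(g)\le2\,\mathbb E\phi(L\gamma_i)-\mathbb E\phi(L\gamma_i-g)\le\Phi_t+\langle g,\bar q_t(x_t)\rangle .\qquad\square$$

**Proof of Lemma B.5.** Let $y=\mu_q-\beta$ and $y'=\mu_{q'}-\beta'$, and let $E$ be the symmetric difference of the tail sets. Pointwise,
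$$\Big(\frac{y+y'}2\Big)^--\frac{y^-+(y')^-}2=\tfrac12\min(|y|,|y'|)\,\mathbb 1_E .$$
The midpoint of the two pairs has a nonnegative gap. Hence
$$\Lambda\,\mathbb E[\min(|y|,|y'|)\mathbb 1_E]\le G(q,\beta)+G(q',\beta').$$
Since $\mathbb P(\min(|y|,|y'|)\le t)\le4\bar Ft$, this expectation is at least $\int_0^\infty(\mathbb P(E)-4\bar Ft)_+\,dt=\mathbb P(E)^2/(8\bar F)$. □

**Proof of Lemma B.6.** The $\alpha$-quantile lies in $[-\alpha_0/4,\alpha_0/4]$, so we may restrict $\beta$ to this interval. Given $(D,\sigma)$, the point $t=\beta-D$ then lies in the support of $U$, and $\mathbb E_U(U-t)^-=-(t+\alpha)^2/2$.

By (3), the perturbation changes this expectation by $-\eta\sigma(h+\mathrm{clip}_h(t))$, with error at most $2\eta^2$. So $\alpha$ times the objective defining the CVaR is within $2\eta^2$ of
$$-\tfrac12\big(\alpha^2+\beta^2+\mathbb ED^2\big)-\eta h\,\mathbb E\sigma+\eta\,\mathbb E[\sigma\,\mathrm{clip}_h(D-\beta)].$$
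Clipping is 1-Lipschitz. The supremum of this expression therefore exceeds its value at $\beta=0$ by at most $\sup_\beta(\eta|\beta|-\beta^2/2)=\eta^2/2$. The mean of the perturbed variable is $\mathbb EU-2\eta h\,\mathbb E\sigma$, which is absorbed into $K_0$. □

**Proof of Lemma B.7.** Put $\theta=\alpha_0/(8K)$ and $h=K\theta a/2$. Let $\eta=c'\min\{\delta,a,\sqrt{N/(na)}\}$ for a small constant $c'$. Define
$$f_1=\theta(1-p)-\eta\sigma(Z)\mathbb 1\{|U|\le h\},\qquad f_0=f_1-\theta .$$
Let $\hat\mu$ be the regression function obtained with $\eta=0$. It does not depend on $\sigma$, and its error is at most $\delta$. For $q\in\mathcal P$, Lemma B.6 applies with $D_q=\theta(q(Z)-p)$.

Since $|D-\mathrm{clip}_h(D)|\le D^2/(4h)$, the policies $q_\sigma$ satisfy
$$\mathbb E_\sigma\mathbb E_Z[\sigma\,\mathrm{clip}_h(D_{q_\sigma})]\ge\theta a-\frac{K\theta^2a^2}{4h}=\frac{\theta a}2 .$$

Flipping one sign $\sigma(z)$ changes the reward means by $\eta/2$ on a set of probability $2h/N$. The Kullback–Leibler divergence between the two sample laws is at most $4nh\eta^2/N$. For small $c'$, Pinsker's inequality bounds their total variation distance by $1/(2K)$. Conditioning on the other signs, one coordinate at a time, any learner $\hat q$ satisfies
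$$\mathbb E\,\mathbb E_Z[\sigma\,\mathrm{clip}_h(D_{\hat q})]\le\frac h{2K}=\frac{\theta a}4 .$$

The variance of $\hat q$ is at least that of $q_\sigma$. By Lemma B.6, the average regret is at least $\frac\Lambda4(\eta\theta a/4-6\eta^2)$. This is at least $\Lambda\eta\theta a/32$ once $\eta\le\theta a/48$. □

**Proof of Lemma B.8.** Fix a smooth function $\varphi$ supported in $(-\frac12,\frac12)^d$ with $\varphi(0)=1$. Put $f(x)=\sum_z\tau(z)\varphi(j(x-z))$. Then $f=\tau$ on $\mathcal Z$ and $f(0)=0$.

The function $f$ has $L_2$ norm at most $C$, and its derivatives of order $d+1$ have $L_2$ norm at most $Cj^{d+1}$. By the Cauchy–Schwarz inequality, its Fourier transform satisfies $\int|\omega|^{d+1}|\hat f(\omega)|^2d\omega\le Cj^{d+1}$.

For a unit vector $v$, define the real function
$$g_v(s)=\int_{\mathbb R}|t|^{d-1}\hat f(tv)e^{2\pi its}\,dt .$$
Fourier inversion in polar coordinates and Plancherel's theorem give
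$$f(x)=\tfrac12\int_{S^{d-1}}g_v(\langle v,x\rangle)\,dv,\qquad \int_{S^{d-1}}\|g_v'\|_2^2\,dv=8\pi^2\int|\omega|^{d+1}|\hat f|^2d\omega\le Cj^{d+1}.$$
Subtracting $f(0)=0$, we get for $x\in[0,1]^d$
$$f(x)=\tfrac12\int_{S^{d-1}}\int_{-\sqrt d}^{\sqrt d}g_v'(s)\big(\mathbb 1\{\langle v,x\rangle\ge s\}-\mathbb 1\{0\ge s\}\big)\,ds\,dv .$$
The total absolute weight in this integral is at most $Cj^{(d+1)/2}=CN^\nu$.

Let $\mathcal K\subset\mathbb R^{\mathcal Z}$ be the convex hull of the vectors $\pi-\frac12$ with $\pi\in\Pi^{\rm lin}$. It is a symmetric polytope containing the constants $\pm\frac12$. Each difference of indicators above lies in $2\mathcal K$. Hence $\tau\in CN^\nu\mathcal K$, which proves the claim. □

## D HELPER RESULTS

**Proposition D.1** (Matoušek et al., 1993). *Let $d>1$, and consider a set system on $N\ge2$ points. Suppose that any $l$ of its sets split the points into at most $C_1l^d$ classes with distinct membership patterns. Then there is a $\pm1$ coloring of the points whose sum over each set is at most $C_2N^{\frac12-\frac1{2d}}\sqrt{\log N}$ in absolute value. The constant $C_2$ depends only on $C_1$ and $d$.*

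**Proposition D.2** (Maurer, 2016). *Let $h_i:\mathbb R^M\to\mathbb R$ be $K$-Lipschitz in Euclidean norm, and let $\mathcal F$ be a class of $\mathbb R^M$-valued functions. For independent Rademacher signs,*
$$\mathbb E\sup_{f\in\mathcal F}\sum_i\epsilon_ih_i(f(x_i))\le\sqrt2K\,\mathbb E\sup_{f\in\mathcal F}\sum_{i,a}\epsilon_{ia}f_a(x_i).$$

**Proposition D.3.** *Suppose that every $f\in\mathcal F$ satisfies $|f|\le K$ and $\mathbb Pf^2\le s^2$. Suppose also that $\mathcal F$ has at most $e^J$ restrictions to any $n$ points, where $J\ge1$. Then, for an absolute constant $C$,*
$$\mathbb E\sup_{f\in\mathcal F}|(\mathbb P_n-\mathbb P)f|\le C\big(s\sqrt{J/n}+KJ/n\big).$$

*Proof.* Let $R=\mathbb E\sup_f|n^{-1}\sum_i\epsilon_if_i|$. Symmetrization and contraction give $\mathbb E\sup_f\mathbb P_nf^2\le s^2+8KR$. Massart's finite class bound then gives $R\le2\sqrt{J/n}\,\sqrt{s^2+8KR}$. Solve for $R$, and apply symmetrization once more. □

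## E FURTHER DISCUSSION AND CONCLUSIONS

Under our assumptions, with an outcome model of accuracy $n^{-1/4}$, the best unrestricted lottery can be learned at the root-$n$ rate of risk-neutral learning. Root-$n$ evaluation of all lotteries is impossible, and limiting the number of tickets can make learning polynomially harder.

These results have several limits:

- The minimax rates leave a gap of a factor $\log n$, except for the regret at $k=\infty$. We have not optimized the dependence on $\alpha$ and $\varepsilon$.
- The lower bound $H(k)$ on regret is proved for $\Pi^{\rm proj}$, and for learners whose output has $k$ tickets. For linear rules we prove the evaluation lower bound at $k=\infty$ and Proposition 3.3.
- Algorithm 2 is an alternating scheme with a global guarantee, but it is not the gradient heuristic of Anonymous (n.d.). We do not analyze that heuristic.
- We make no claim of computational efficiency for Algorithms 1 and 3.

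It remains open whether the minimax regret for linear rules is also non-monotone in the number of tickets.
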